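\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{remark}[dfn]{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Third-Order Dynamical Systems for Generalized Inverse Mixed Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Tran's exponential convergence theorem for a third-order dynamical system associated with a generalized inverse mixed variational inequality in a Hilbert space. After a linear change of variables, the squared norm $V$ of the state satisfies $V'\le-2\theta V$. The proof needs only two inequalities between the coefficients, both implied by the six original conditions, and it more than doubles the original exponent. We also give a short proof of linear convergence for the explicit discretization. The original statement contains two slips; we correct them and show that both corrections are necessary.
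\end{abstract}

\section{Introduction}

\subsection{Background on the Problem and the Dynamical System}
Let $H\neq\{0\}$ be a real Hilbert space and $\Omega\subset H$ a nonempty closed convex set. Let $h:\Omega\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For operators $F,g:H\to H$, the \textbf{generalized inverse mixed variational inequality (GIMVI)} asks for a point $w^*\in H$ with $F(w^*)\in\Omega$ and
\begin{equation}\label{gimvi}
\langle g(w^*),v-F(w^*)\rangle+h(v)-h(F(w^*))\ge0,\quad\forall v\in\Omega.
\end{equation}
The choice $F=I$ gives a mixed variational inequality, and $g=I$ gives an inverse mixed variational inequality.

Tran \cite{Tran} approaches \eqref{gimvi} through the system
\begin{equation}\label{ode}
w'''(t)+a_2w''(t)+a_1w'(t)+a_0\Psi(w(t))=0,\qquad w^{(j)}(t_0)=v_j\quad(j=0,1,2),
\end{equation}
where $a_0,a_1,a_2>0$ and $\Psi$ is the proximal residual defined in \eqref{psi} below. The main result, \cite[Theorem 3.1]{Tran}, is that the trajectories converge exponentially to $w^*$ under six conditions on the coefficients. Its discrete companion is \cite[Theorem 4.2]{Tran}.

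\subsection{Some Historical Remarks}
Bo\c{t} and Csetnek \cite{BC} obtained exponential rates for second-order forward--backward dynamics, and a second-order system for \eqref{gimvi} appears in \cite{Tran2}. Third-order systems were used for convex minimization by Attouch, Chbani and Riahi \cite{ACR}, and for generalized monotone inclusions by Hai and Vuong \cite{HV}.

The proof in \cite{Tran} builds on \cite{HV}. It derives a third-order differential inequality coupling $\|w-w^*\|^2$, $\|w'\|^2$ and $\|w''\|^2$, and then integrates three times with exponential weights. The six conditions control the signs of the resulting terms. An inequality of the same type underlies the weak convergence analysis in \cite{HV2}, which also contains an exponential rate under a longer list of conditions. Our two conditions \eqref{two} occur, in strict form, in \cite[Corollary 3.7]{HV2} as conditions for weak convergence.

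Our methods belong to older traditions. Sums of squares involving combinations such as $w''+a_2w'+a_1w$ are classical Lyapunov functions for third-order vector equations; see Ezeilo and Tejumola \cite{ET} and Afuwape \cite{Af}. Ryazantseva \cite{Ry} studied the global stability of third-order equations with a strongly monotone Lipschitz operator in a Hilbert space. A second-order analogue of our energy is used in \cite[Section 3.1]{Tran3}. In discrete time we use the small-gain argument of Zames \cite{Za} with exponential weights, as was done for optimization algorithms in \cite{BLR,HL}. No result of these papers is needed in our proofs.

\subsection{Our Contributions}
The main point is a choice of coordinates for \eqref{ode} in which the linear cross terms cancel, for all values of the coefficients. This has the following consequences.
\begin{itemize}
\item Exponential convergence follows by differentiating a sum of three squares once (Theorem \ref{main}). There is no higher-order differential inequality, no integration by parts and no case distinction.
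\item Under the conditions of \cite{Tran}, which involve a parameter $\varepsilon$, we get $\|w(t)-w^*\|=o(e^{-\varepsilon t})$ (Corollary \ref{rate}). The proof in \cite{Tran} gives at best $O(te^{-\varepsilon t/2})$.
\end{itemize}
Separately, we derive the discrete theorem from one scalar identity and Parseval's formula (Theorem \ref{disc}).

Two points in the printed statement of \cite[Theorem 3.1]{Tran} need correction. The term $\gamma^2\beta$ in the constant $c$ must be $\gamma^2\beta^2$. Also, a bound proportional to $\|w(t_0)-w^*\|$ cannot hold for a trajectory that starts at $w^*$ and is not at rest. See Remarks \ref{beta} and \ref{initial}, respectively.

Section \ref{sec2} proves the one estimate on $\Psi$ that we need. Section \ref{sec3} treats continuous time, and Section \ref{sec4} treats discrete time.

\section{Definitions and Preliminaries}\label{sec2}

\subsection{Monotone Operators and the Generalized Projection}
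For $\gamma>0$, the generalized projection is
\[
P_\Omega^{\gamma h}(x):=\arg\min_{v\in\Omega}\Big\{\gamma h(v)+\tfrac12\|x-v\|^2\Big\}.
\]
We use two textbook properties of proximal maps \cite[Chapter 12]{BaC}. The map $P_\Omega^{\gamma h}$ is nonexpansive, and a point $\bar v\in\Omega$ equals $P_\Omega^{\gamma h}(x)$ if and only if
\begin{equation}\label{prox}
\langle\bar v-x,v-\bar v\rangle+\gamma h(v)-\gamma h(\bar v)\ge0,\quad\forall v\in\Omega.
\end{equation}

\begin{assumption}\label{A}
Problem \eqref{gimvi} has a solution $w^*$. The operators $F$ and $g$ are Lipschitz continuous with constants $\eta$ and $\beta$, and there are $\lambda,\zeta>0$ such that, for all $w,v\in H$,
\begin{align*}
\langle F(w)-F(v),w-v\rangle&\ge\lambda\|w-v\|^2,\\
\langle F(w)-F(v),g(w)-g(v)\rangle&\ge\zeta\|w-v\|^2.
\end{align*}
The numbers $\gamma>0$ and $c$ satisfy
\begin{equation}\label{c}
0<c\le\lambda+\gamma\zeta-\frac{\eta^2}2-\frac{\gamma^2\beta^2}2-\frac12.
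\end{equation}
\end{assumption}

\subsection{The Residual of the Third Order System}
The operator in \eqref{ode} is
\begin{equation}\label{psi}
\Psi(w):=F(w)-P_\Omega^{\gamma h}\big(F(w)-\gamma g(w)\big).
\end{equation}
We write
\[
L:=2\eta+\gamma\beta,\qquad c_1:=\frac c{L^2},\qquad\kappa:=c_1c=\frac{c^2}{L^2}.
\]
The following lemma is proved by a standard argument; compare \cite[Lemma 2.9]{Tran} and \cite[Lemma 2.8]{Tran3}.

\begin{lem}\label{lem}
Under Assumption \ref{A}, $\Psi$ is $L$-Lipschitz continuous and $\kappa\le1/9$. Moreover, for every $w\in H$, the vectors $u:=w-w^*$ and $f:=c_1\Psi(w)$ satisfy
\begin{equation}\label{sector}
\|f\|^2\le\kappa\|u\|^2\le\langle f,u\rangle.
\end{equation}
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality, $\lambda\le\eta$ and $\zeta\le\eta\beta$. Hence $d:=(\eta^2-2\gamma\zeta+\gamma^2\beta^2)^{1/2}$ is real and lies between $|\eta-\gamma\beta|$ and $\eta+\gamma\beta$. Expanding the square shows that $F-\gamma g$ is $d$-Lipschitz, so $\Psi$ differs from $F$ by a $d$-Lipschitz map. Thus $\Psi$ is Lipschitz with constant $\eta+d\le L$, and strongly monotone with modulus
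\[
\lambda-d\ge\lambda-\tfrac12(1+d^2)\ge c.
\]
Comparing \eqref{gimvi} with \eqref{prox} gives $\Psi(w^*)=0$. Therefore $\|\Psi(w)\|\le L\|u\|$ and $\langle\Psi(w),u\rangle\ge c\|u\|^2$, which is \eqref{sector}. Finally, $c\le\eta-|\eta-\gamma\beta|\le\min\{\eta,\gamma\beta\}\le L/3$.
\end{proof}

Since $\Psi$ is Lipschitz, the Cauchy--Lipschitz theorem gives \eqref{ode} a unique solution on $[t_0,\infty)$, and this solution is of class $C^3$.

\section{Continuous Time Dynamical System}\label{sec3}

\subsection{Global Exponential Convergence}
The hypothesis of \cite[Theorem 3.1]{Tran} is expressed through the parameters
\begin{gather*}
C_2:=\frac{c_1a_1}{a_0},\qquad C_1:=\frac{c_1a_1a_2}{a_0}-3,\qquad C_0:=\frac{c_1a_1^2}{a_0}-2a_2,\\
A_1:=\frac{c_1a_2}{a_0},\qquad A_0:=\frac{c_1}{a_0}(a_2^2-2a_1).
\end{gather*}
It requires some $\varepsilon>0$ with
\begin{equation}\label{six}
\begin{aligned}
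-\varepsilon^3+a_2\varepsilon^2-a_1\varepsilon+c_1c^2a_0&\ge0,\qquad&C_1-2C_2\varepsilon&\ge0,\\
C_2\varepsilon^2-C_1\varepsilon+C_0&\ge0,&A_0-A_1\varepsilon&\ge0,\\
3\varepsilon^2-2a_2\varepsilon+a_1&\ge0,&a_2-2\varepsilon&>0.
\end{aligned}
\end{equation}
These conditions give $A_0\ge A_1\varepsilon>0$ and $C_0\ge\varepsilon(C_1-C_2\varepsilon)\ge C_2\varepsilon^2>0$. Hence they imply
\begin{equation}\label{two}
a_2^2\ge2a_1\qquad\text{and}\qquad c_1a_1^2\ge2a_0a_2.
\end{equation}

\begin{thm}\label{main}
Let Assumption \ref{A} hold, together with \eqref{six} or, more generally, \eqref{two}. Put $\theta:=ca_0/(8a_1)$. There is a constant $K$, depending only on $a_1$ and $a_2$, such that every trajectory of \eqref{ode} satisfies
\begin{equation}\label{decay}
\|w(t)-w^*\|\le K\big(\|v_0-w^*\|+\|v_1\|+\|v_2\|\big)e^{-\theta(t-t_0)},\quad\forall t\ge t_0.
\end{equation}
In particular, if $v_0\ne w^*$ or $v_1=v_2=0$, there is $\mu>0$ such that
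\begin{equation}\label{printed}
\|w(t)-w^*\|\le\mu\|w(t_0)-w^*\|e^{-\theta t},\quad\forall t\ge t_0.
\end{equation}
\end{thm}

\begin{proof}
Put $\nu:=a_1/a_2$ and $\delta:=a_0/(c_1a_1)$, so that \eqref{two} reads $a_2-\nu\ge\nu\ge2\delta$. With $u:=w-w^*$ and $f:=c_1\Psi(w)$, define
\[
z:=u+\frac{a_2u'+u''}{a_1},\qquad r:=\frac{u'}{a_2},\qquad s:=z-u-r.
\]
By these definitions, $u'=a_2r$ and $(u+r)'=\nu(z-u)=\nu(r+s)$. Together with \eqref{ode}, this gives
\[
z'=-\delta f,\qquad r'=\nu(r+s)-a_2r,\qquad s'=-\delta f-\nu(r+s).
\]
Let
\[
V:=\|z\|^2+\|r\|^2+\|s\|^2,\qquad N:=\|r\|^2+\|s\|^2.
\]
When $V$ is differentiated, the terms in $\langle r,s\rangle$ cancel. Since $z+s=u+r+2s$, we obtain
\begin{align*}
\tfrac12V'&=-\delta\langle f,u+r+2s\rangle-(a_2-\nu)\|r\|^2-\nu\|s\|^2\\
&\le-\delta\big(\langle f,u\rangle+\langle f,r+2s\rangle+2N\big).
\end{align*}
Now $|\langle f,r+2s\rangle|\le\|f\|\sqrt{5N}\le\frac56\|f\|^2+\frac32N$, so \eqref{sector} yields
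\[
V'\le-\delta\Big(\frac\kappa3\|u\|^2+N\Big).
\]
On the other hand, $z=u+(r+s)$ gives
\[
V\le\tfrac43\|u\|^2+4\|r+s\|^2+N\le\tfrac43\|u\|^2+9N.
\]
As $9\kappa\le4$, it follows that $V'\le-\frac14\delta\kappa V=-2\theta V$. Consequently,
\[
\|u(t)\|^2=\|z(t)-r(t)-s(t)\|^2\le3V(t)\le3V(t_0)e^{-2\theta(t-t_0)}.
\]
At time $t_0$, the vectors $z,r,s$ are linear combinations of $v_0-w^*,v_1,v_2$ with coefficients depending only on $a_1,a_2$. This proves \eqref{decay}, and \eqref{printed} follows.
\end{proof}

\begin{remark}\label{initial}
In \cite{Tran}, estimate \eqref{printed} is stated for all initial data. The only case left out above is $v_0=w^*$ with $(v_1,v_2)\ne(0,0)$. There \eqref{printed} is false, because its right-hand side vanishes while $w$ is not constant. Estimate \eqref{decay} gives exponential convergence in this case as well.
\end{remark}

\subsection{On the Parameter Values}
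The proof of the main theorem is complete. We now compare its exponent with $\varepsilon$ and explain the correction to $c$.

\begin{cor}\label{rate}
Under Assumption \ref{A}, every $\varepsilon>0$ satisfying \eqref{six} is smaller than $\theta$. Hence $\|w(t)-w^*\|=o(e^{-\varepsilon t})$.
\end{cor}

\begin{proof}
Put $q:=\varepsilon^2-a_2\varepsilon+a_1$. The first two conditions in the left column of \eqref{six}, together with $a_2>2\varepsilon$, give
\[
\varepsilon q\le\kappa ca_0,\qquad\frac{c_1a_1}{a_0}\,q\ge2a_2-3\varepsilon>\frac{a_2}2.
\]
Multiplying the second inequality by $\varepsilon$ and using the first, we get $a_2\varepsilon<2\kappa^2a_1<a_1/9$. Thus $q>8a_1/9$, and $\varepsilon\le ca_0/(9q)<\theta$.
\end{proof}

\begin{remark}\label{beta}
The constant printed in \cite{Tran} is
\[
\tilde c:=\lambda+\gamma\zeta-\frac{\eta^2}2-\frac{\gamma^2\beta}2-\frac12,
\]
and it is assumed to be positive. If $\beta\le1$, then $c=\tilde c$ is allowed in \eqref{c}. If $\beta>1$, the theorem as printed can fail.

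To see this, regard $H=\Omega=\mathbb C$ as a real Hilbert space and take
\[
h=0,\qquad F(w)=e^{i\pi/3}w,\qquad g(w)=8e^{2i\pi/3}w,\qquad\gamma=\tfrac12.
\]
Then $\lambda=\frac12$, $\eta=1$, $\beta=8$, $\zeta=4$ and $\tilde c=\frac12$. The unique solution is $w^*=0$, and $\Psi(w)=4e^{2i\pi/3}w$. Let $a_2=1$ and $a_1=\frac14$, and compute the parameters from $\tilde c$. For small $a_0$ we have $A_0,C_0,C_1>0$, so \eqref{six} holds for small $\varepsilon$. However, the reciprocals of the roots of
\[
\sigma^3+a_2\sigma^2+a_1\sigma+4a_0e^{2i\pi/3}
\]
have sum $-a_1e^{-2i\pi/3}/(4a_0)$, whose real part is positive. So some root has $\operatorname{Re}\sigma>0$, and $w(t)=e^{\sigma t}$ is an unbounded trajectory.

The proof in \cite{Tran} relies on Lemma 2.9 there, which asserts that $\langle\Psi(w),w-w^*\rangle\ge\tilde c\|w-w^*\|^2$. Whenever that assertion is true, our proof also works with $c=\tilde c$. Indeed, \eqref{sector} then holds and $\kappa\le1$, so the same two bounds on $V'$ and $V$ give $V'\le-\frac19\delta\kappa V$.
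\end{remark}

\section{Discrete Time Dynamical System}\label{sec4}
Write $\Delta w(k):=w(k+1)-w(k)$. The explicit discretization of \eqref{ode} is
\begin{equation}\label{scheme}
\Delta^3w(k)+a_2\Delta^2w(k)+a_1\Delta w(k)+a_0\Psi(w(k))=0,\quad k\ge0,
\end{equation}
with arbitrary $w(0),w(1),w(2)\in H$. In terms of $b:=a_0/c_1$, the parameters of \cite[Section 4]{Tran} are
\begin{gather*}
B_2:=\frac{a_1}b-3,\qquad B_1:=\frac{a_1a_2}b-2a_2-3,\qquad B_0:=\frac{a_1^2}b-2a_2-a_1,\\
D_1:=\frac{a_2-2a_1}b+3,\qquad D_0:=\frac{a_2^2-2a_1-a_1a_2}b+a_2+3,\\
E_0:=\frac{1-a_2+a_1}b-1.
\end{gather*}
We keep the standing assumption of that section.

\begin{assumption}\label{B}
The numbers $B_2$, $D_1$ and $E_0$ are positive.
\end{assumption}

\subsection{Global Linear Convergence}

\begin{thm}\label{disc}
Let Assumptions \ref{A} and \ref{B} hold, and let $\xi>0$ satisfy
\begin{equation}\label{sixd}
\begin{aligned}
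-\xi^3+a_2\xi^2-a_1\xi+c_1c^2a_0&\ge0,\qquad&B_2\xi^2-B_1\xi+B_0&\ge0,\\
3\xi^2-2a_2\xi+a_1&\ge0,&B_1-2B_2\xi&\ge0,\\
a_2-3\xi&>0,&D_0-D_1\xi&\ge0.
\end{aligned}
\end{equation}
Then $\xi<1$, and for every solution of \eqref{scheme} there is $Q>0$ such that
\[
\|w(k)-w^*\|\le Q(1-\xi)^{k/2},\quad\forall k\ge0.
\]
\end{thm}

\begin{proof}
We first bound the polynomial $p(\sigma):=\sigma^3+a_2\sigma^2+a_1\sigma+b$ from below. For $\sigma\in\mathbb C$, put $y:=|\sigma|^2$ and $\tau:=\sigma+\bar\sigma$. Using $\sigma^2+\bar\sigma^2=\tau^2-2y$ and $\sigma^3+\bar\sigma^3=\tau^3-3\tau y$, we find
\[
|p(\sigma)|^2=y^3+(a_2\tau+a_2^2-2a_1)y^2+a_1(\tau^2+a_2\tau+a_1)y+b\big[p(\tau)-(3\tau+2a_2)y\big].
\]
Write $\sigma=\omega-1$ and $x:=|\omega|^2-1$. Then $\tau=x-y$, and collecting powers of $y$ gives
\begin{equation}\label{identity}
\frac{|p(\omega-1)|^2}b=p(x)+(B_2x^2+B_1x+B_0)y+(D_1x+D_0)y^2+E_0y^3.
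\end{equation}
Since $c_1c^2a_0=\kappa^2b$, the left-hand sides in \eqref{sixd} are exactly the non-leading Taylor coefficients at $x=-\xi$ of
\[
p(x)-b(1-\kappa^2),\qquad B_2x^2+B_1x+B_0,\qquad D_1x+D_0.
\]
The leading coefficients are positive, so all three polynomials are nonnegative for $x\ge-\xi$. Hence
\begin{equation}\label{lower}
|p(\omega-1)|^2\ge b^2(1-\kappa^2)>0\qquad\text{whenever }|\omega|^2\ge1-\xi.
\end{equation}
As $p$ has a root, $\xi<1$. Put $R:=\sqrt{1-\xi}$.

Now let $u_k:=w(k)-w^*$ for $k\ge0$ and $u_k:=0$ for $k<0$, and set $e_k:=(p(\Delta)u)_k$. Then $e_k=0$ for $k<-3$. For $k\ge0$, \eqref{scheme} and \eqref{sector} give
\begin{equation}\label{gain}
\|e_k\|^2=b^2\|u_k-c_1\Psi(w(k))\|^2\le b^2(1-\kappa)\|u_k\|^2.
\end{equation}
As formal series in $1/\omega$, we have $\sum_ke_k\omega^{-k}=p(\omega-1)\sum_ku_k\omega^{-k}$. Fix $n\ge0$ and consider the rational function
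\[
U_n(\omega):=\frac1{p(\omega-1)}\sum_{k=-3}^ne_k\omega^{-k},
\]
with values in the complexification of $H$. It is bounded at infinity, and by \eqref{lower} it has no pole in $|\omega|\ge R$. Its expansion in $1/\omega$ therefore converges uniformly on $|\omega|=R$. This expansion begins with $\sum_{k=0}^nu_k\omega^{-k}$, because the omitted $e_k$ affect only later terms.

Put $S_n:=\sum_{k=0}^nR^{-2k}\|u_k\|^2$ and $M:=\sum_{k=-3}^{-1}R^{-2k}\|e_k\|^2$. Apply Parseval's formula on $|\omega|=R$ to $U_n(\omega)$ and to $p(\omega-1)U_n(\omega)$. With \eqref{lower} and \eqref{gain}, it yields
\[
b^2(1-\kappa^2)S_n\le\sum_{k=-3}^nR^{-2k}\|e_k\|^2\le M+b^2(1-\kappa)S_n.
\]
Therefore $R^{-2n}\|u_n\|^2\le S_n\le M/\big(b^2\kappa(1-\kappa)\big)$ for every $n\ge0$.
\end{proof}

\begin{remark}
Identity \eqref{identity} is the scalar counterpart of the difference identities in \cite{Tran}, obtained by testing them on $k\mapsto\omega^k$. Parseval's formula replaces the three weighted summations used there, and it removes the polynomial factor from the rate.
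\end{remark}

\end{document}
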